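# Collapse of Nearest Neighbor Graphs for Tail Indices between Two and Four, and a Superpolynomial Lower Bound for the TopHeat Edge Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TopHeat algorithm finds the edges of a heavy-tailed directed acyclic graph (DAG) by nearest neighbor tests, and its stated sample size is polynomial in the number of nodes. We show that no polynomial suffices for this step. Consider $n$ points in $\mathbb R^p$ with i.i.d. symmetric, atomless coordinates having a power tail of index $\theta$, and let $n\to\infty$ and $p/\log n\to\infty$. For $2<\theta<4$, the point of smallest norm is the nearest neighbor of a fraction
$$\exp\Big\{-\frac{\log n}{\Gamma(2-\theta/2)(\log p)^{\theta/2}}\Big\}+o_P(1)$$
of the sample. The nearest neighbor graph thus collapses to a star in dimensions smaller than any power of $n$. For $\theta<2$ the collapse occurs only at $p\asymp n$, and for $\theta>4$ it does not occur. We then give a DAG with one edge, and such errors with $2<\theta<4$, on which the TopHeat test fails for every critical value whenever $\log n=o\{(\log p)^{\theta/2}\}$, even if the true layers are supplied.

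**Key words:** Azadkia–Chatterjee coefficient, conditional independence test, heavy tails, hubness, topological layers.

## 1 Introduction

Linear causal models with heavy-tailed errors describe how large shocks spread through a system. Gnecco et al. (2021) identified their causal order from the causal tail coefficient. Zhou et al. (2024) proposed TopHeat to learn the entire DAG in two steps. The first step estimates the topological layers. The second tests each possible edge, conditionally on all other nodes in the earlier layers, with the coefficient of Azadkia and Chatterjee (2021). For $p$ nodes and $T$ layers, their consistency theorem asks for a sample size of order $T^{2/(2-\gamma)}p^{4/(2-\gamma)}$, where $0<\gamma<1$. The second step therefore relies on Euclidean nearest neighbors of heavy-tailed vectors whose dimension may be a power of $n$.

In fixed dimension, nearest neighbor graphs have bounded degree, and limit theorems for the coefficient are available (Shi et al., 2024; Gao et al., 2026). In high dimension, some points become the neighbors of many others. Newman et al. (1983) studied this effect for coordinates with finite kurtosis, letting the dimension grow before the sample size. Radovanović et al. (2010) related such hubs to proximity to the mean. Zhu and Chen (2023) examined their effect on graph-based tests, and Chen (2026) analyzed Gaussian data with $p$ proportional to $\log n$. For fixed $n$ and $p\to\infty$, infinite kurtosis suggests a star, because the squared norms fluctuate more than the inner products. To our knowledge, the joint growth of $n$ and $p$ at which a star appears has not been determined.

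This article makes two contributions. First, we locate the transition for i.i.d. symmetric power-tailed coordinates with any index $\theta\notin\{2,4\}$, in the range $p/\log n\to\infty$. The answer is not monotone in $\theta$. If $p\asymp n^b$ with $0<b<1$, the largest in-degree is $(1-o_P(1))n$ for $2<\theta<4$, and it is $o_P(n)$ for both $\theta<2$ and $\theta>4$. Second, for $2<\theta<4$ we show that the edge step of TopHeat can require $n\ge\exp\{c(\log p)^{\theta/2}\}$. This covers the Student-$t$ errors with three degrees of freedom used in the simulations of Zhou et al. (2024).

Section 2 gives the definitions and Section 3 states the results. Sections 4–7 contain the proofs, and Section 8 discusses their scope.

## 2 Definitions

**Assumption 1.** *The variable $\varepsilon$ is symmetric and has no atoms, and $P(|\varepsilon|>x)\sim c_0x^{-\theta}$ as $x\to\infty$, for some $c_0,\theta>0$.*

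The law of $\varepsilon$ is fixed throughout. A common rescaling changes neither neighbors nor ranks, so we take $c_0=1$. All limits are taken as $n\to\infty$ with $p=p_n$.

Let $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$ have i.i.d. coordinates $X_{kj}$ distributed as $\varepsilon$. Ties have probability zero. Let $N(i)$ be the index of the Euclidean nearest neighbor of $\mathbf X_i$, and let $d_k=\#\{i:N(i)=k\}$. List the indices as $h_1,h_2,\dots$ in increasing order of $S_k=\|\mathbf X_k\|^2$, and put
$$h=h_1,\qquad H_n=d_h/n,\qquad H_n'=\max_{k\ne h}d_k/n.$$

**Definition 1.** *A nearest neighbor graph is an asymptotic star with center $k$, a possibly random index, if the in-degree of $k$ is $(1-o_P(1))n$.*

Let $Y_1,\dots,Y_n$ be continuous responses with ranks $R_1,\dots,R_n$. Let $N_j(i)$ be the nearest neighbor of $i$ after coordinate $j$ is deleted. The unconditional and conditional coefficients of Azadkia and Chatterjee (2021) are
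$$\widehat\xi_n=\frac{6\sum_i\min(R_i,R_{N(i)})}{n^2-1}-\frac{2n+1}{n-1},\qquad
\widehat Q_j=\frac{\sum_i\{\min(R_i,R_{N(i)})-\min(R_i,R_{N_j(i)})\}}{\sum_i\{R_i-\min(R_i,R_{N_j(i)})\}}.$$
The population value $Q_j$ is zero exactly when the response is independent of coordinate $j$ given the others.

In TopHeat, the response is a node and $\mathbf X$ consists of the earlier layers. Node $j$ is declared a parent when $|\widehat Q_j|$, normalized by means of the variance formula of Shi et al. (2024), exceeds a critical value. The plug-in form of that variance is
$$\widehat\sigma_j^2=\tfrac45+\tfrac25(\widehat q+\widehat q_j)+\tfrac45(\widehat o+\widehat o_j).$$
Here $\widehat q=n^{-1}\#\{i:N(N(i))=i\}$ and $\widehat o=n^{-1}\sum_kd_k(d_k-1)$, and $\widehat q_j,\widehat o_j$ are computed likewise from $N_j$.

## 3 Main results

**Theorem 1.** *Suppose that Assumption 1 holds with $2<\theta<4$ and that $p/\log n\to\infty$. With $\Gamma$ the gamma function, let*
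$$t_n=\frac{\log n}{\Gamma(2-\theta/2)(\log p)^{\theta/2}}.$$
*Then $H_n-e^{-t_n}\xrightarrow{P}0$ and $H_n'\xrightarrow{P}0$.*

The transition takes place at $\log p\asymp(\log n)^{2/\theta}$. It comes from a competition between two candidates for the neighbor of a point: the point of smallest norm, and a point that matches its largest coordinate.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\theta<2$, $p\to\infty$ and $p/n\to0$, then $\max_kd_k/n\xrightarrow{P}0$.*

*(b) If $\theta<2$ and $p/n\to\infty$, then $H_n\xrightarrow{P}1$.*

*(c) If $\theta>4$ and $p/\log n\to\infty$, then $\max_kd_k/n\xrightarrow{P}0$.*

**Corollary 1.** *In any of the settings of Theorems 1 and 2, let the responses be i.i.d., continuous and independent of the covariates. Then*
$$\widehat\xi_n=H_n(1-3V^2)+o_P(1),$$
*where $V$ is uniform on $(0,1)$ and independent of the covariates. In the setting of Theorem 1, $\widehat\xi_n\xrightarrow{P}0$ if and only if $\log n/(\log p)^{\theta/2}\to\infty$.*

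We now consider the DAG with the single edge $1\to p+1$,
$$X_j=\varepsilon_j\quad(1\le j\le p),\qquad X_{p+1}=X_1+\varepsilon_{p+1},\tag{3.1}$$
where the errors are i.i.d. copies of $\varepsilon$. Its layers are $\{1,\dots,p\}$ and $\{p+1\}$, and the response is $X_{p+1}$.

**Theorem 3.** *Consider model (3.1) under Assumption 1 with $2<\theta<4$, and suppose that $\log n=o\{(\log p)^{\theta/2}\}$.*

*(a) For each fixed $r\ge2$ there are random indices $j_2,\dots,j_r$, all different from $1$ with probability tending to one, such that*
$$(\widehat Q_1,\widehat Q_{j_2},\dots,\widehat Q_{j_r})\xrightarrow{d}\Big(0,\,1-\frac{V_1^2}{V_2^2},\dots,1-\frac{V_1^2}{V_r^2}\Big),$$
*where $V_1,\dots,V_r$ are i.i.d. uniform on $(0,1)$.*

*(b) For each of the normalizations $w_j=1$, $w_j=\widehat\sigma_j$ and $w_j=\widehat\sigma_j^2$,*
$$P\Big(\max_{j\ge2}\widehat Q_j/w_j>|\widehat Q_1|/w_1\Big)\to1.$$

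By part (b), with probability tending to one, any critical value that retains the true edge also retains a false one. This holds for one-sided and two-sided tests, and even if the critical value is chosen with knowledge of the data and the true graph. Consistency therefore requires $n\ge\exp\{c(\log p)^{\theta/2}\}$ for some $c>0$.

The signals in (3.1) are strong. The value $Q_1$ is a positive constant that does not depend on $p$, and every causal tail coefficient equals $1$, $3/4$ or $1/2$. Moreover, $E\{\operatorname{sign}(X_jX_{p+1})\}$ equals $1/2$ for $j=1$ and $0$ for $2\le j\le p$. By Hoeffding's inequality, $O(\log p)$ observations identify the parent once the layers are known.

Zhou et al. (2024, Sections S6–S7) control their second step through a bound $P(|\widehat Q_j-Q_j|>\eta)\le C\exp(-cn\eta^2)$. Theorem 3 shows that its constants cannot be uniform in the size of the conditioning set. It also shows that no other analysis can give a polynomial guarantee for this step on a class containing (3.1). We do not examine their second-order tail conditions for the first step, since we supply the true layers.

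## 4 Proof of Theorem 1

Write $\alpha=\theta/2$ and $L=\log n$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $p$. We begin with three lemmas that are also used for the other theorems.

The first describes the smallest norms. It uses exponential tilting in the manner of Bahadur and Rao (1960). Assume that $\alpha\notin\{1,2\}$ and $p/L\to\infty$. For $w>0$ let $\kappa(w)=\log Ee^{-w\varepsilon^2}$. Under $P_w$, let the coordinates be i.i.d. with law $e^{-wy^2-\kappa(w)}P(\varepsilon\in dy)$, so that $\kappa''(w)=\operatorname{Var}_w(\varepsilon^2)$.

If $\alpha<2$, integration by parts and dominated convergence give, as $w\downarrow0$,
$$E\{(w\varepsilon^2)^2e^{-w\varepsilon^2}\}\sim\alpha\Gamma(2-\alpha)w^\alpha,\qquad E\{w\varepsilon^2e^{-w\varepsilon^2}\}=O(w^{\min(\alpha,1)}).\tag{4.1}$$
Hence $\kappa''(w)\sim\alpha\Gamma(2-\alpha)w^{\alpha-2}$. If $\alpha>2$, then $\kappa''(w)\to\operatorname{Var}(\varepsilon^2)\in(0,\infty)$. Put
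$$J(w)=w\kappa'(w)-\kappa(w)=\int_0^wu\kappa''(u)\,du,$$
and define $\lambda$ by $pJ(\lambda)=L-\frac12\log L$. Then $\lambda\to0$ and
$$p\lambda^\alpha\sim\frac{L}{\Gamma(2-\alpha)}\quad(\alpha<2),\qquad\qquad p\lambda^2\asymp L\quad(\alpha>2).\tag{4.2}$$

Let $s=E_\lambda S_1=-p\kappa'(\lambda)$ and $Z_k=\lambda(S_k-s)$. For every event $A$ determined by $\mathbf X_1$,
$$nP(A)=ne^{-pJ(\lambda)}E_\lambda(e^{Z_1}\mathbf 1_A)=\sqrt L\,E_\lambda(e^{Z_1}\mathbf 1_A).\tag{4.3}$$
For $\alpha<2$, fixed $K>0$ and large $n$, we also have
$$P_\lambda(\lambda\varepsilon^2>K)\ge e^{-2K}P(K<\lambda\varepsilon^2\le2K)\ge ce^{-2K}(\lambda/K)^\alpha.\tag{4.4}$$

**Lemma 1.** *Let $\theta\notin\{2,4\}$ and $p/L\to\infty$, and fix $r\ge1$ and $\rho>1$.*

*(a) For large $n$, $nP(Z_1\le u)\le Ce^u$ for all $u\in\mathbb R$.*

*(b) If $0\le u=o(L)$, then $nP(Z_1\le\rho u)\ge ce^u$ for large $n$.*

*(c) $Z_{h_r}=O_P(1)$.*

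*(d) If $\theta<4$, then $1/(Z_{h_{r+1}}-Z_{h_r})=O_P(1)$.*

**Proof of Lemma 1:** Under $P_\lambda$, $Z_1$ is a centered i.i.d. sum with variance $p\lambda^2\kappa''(\lambda)\asymp L$. The third absolute moments of its terms add up to at most
$$CpE\{(\lambda\varepsilon^2)^2e^{-\lambda\varepsilon^2/2}\}\le CL.$$
By the Berry–Esseen theorem, its distribution function is within $C/\sqrt L$ of the corresponding normal one. Thus each interval of length one has $P_\lambda$-probability at most $C/\sqrt L$. Summing (4.3) over the intervals $(u-i-1,u-i]$, $i\ge0$, proves (a).

The same approximation gives $P_\lambda(-b_0<Z_1\le0)\ge1/\sqrt L$ for a large constant $b_0$. It applies equally to any $\lambda'\sim\lambda$, and yields
$$P(S_1\le s')\ge e^{-pJ(\lambda')-b_0}/\sqrt L,\qquad s'=E_{\lambda'}S_1.$$
Choose $\lambda'\le\lambda$ with $pJ(\lambda')=pJ(\lambda)-u$. Since $u=o(L)$, we have $\lambda'\sim\lambda$. Also $s'-s=p\int_{\lambda'}^\lambda\kappa''\le u/\lambda'$. Hence $nP(Z_1\le u\lambda/\lambda')\ge e^{u-b_0}$, which proves (b).

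The number of $k$ with $Z_k\le u$ is binomial with mean $nP(Z_1\le u)$. Therefore (a) and (b) imply (c).

For (d), let $q(\zeta)=\sup_zP_\lambda(z\le\zeta\le z+\eta)$, with $0<\eta\le1$ fixed. The Kolmogorov–Rogozin inequality (Esseen, 1966) states that $q(\zeta_1+\dots+\zeta_p)\le C[p\{1-q(\zeta_1)\}]^{-1/2}$ for i.i.d. summands. An interval of length $\eta$ misses either $[0,\eta]$ or $(2\eta,\infty)$. So (4.4) gives $1-q(\lambda\varepsilon^2)\ge c(\lambda/\eta)^\alpha$, and hence $q(Z_1)\le C\eta^{\alpha/2}/\sqrt L$.

By (a) and (4.3), the expected number of pairs $k\ne l$ with $Z_k\le K$ and $Z_k\le Z_l\le Z_k+\eta$ is at most $Ce^{2K}\eta^{\alpha/2}$. Choosing $K$ large by (c), and then $\eta$ small, proves (d). ■

Let $\mathbf x$ be a further independent copy of $\mathbf X_1$, and write $\mathcal X$ for the sample. The nearest sample point to $\mathbf x$ has index
$$\nu=\arg\min_kD_k,\qquad D_k=S_k-2\langle\mathbf x,\mathbf X_k\rangle.$$
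Put $m_k=P(\nu=k\mid\mathcal X)$ and $M=\max_jx_j^2$.

**Lemma 2.** *Suppose that $m_h\xrightarrow{P}\pi$, a constant, and $\max_{k\ne h}m_k\xrightarrow{P}0$ for samples of size $n-2$. Then $H_n\xrightarrow{P}\pi$ and $H_n'\xrightarrow{P}0$.*

**Proof of Lemma 2:** Outside an event of probability $O(1/n)$, we have $h\notin\{1,2\}$, $N(1)\ne2$ and $N(2)\ne1$. Regard $\mathbf X_1,\mathbf X_2$ as two copies of $\mathbf x$ for the remaining sample. By exchangeability, up to errors $O(1/n)$,
$$EH_n=Em_h,\qquad EH_n^2=Em_h^2,\qquad E\sum_{k\ne h}(d_k/n)^2=E\sum_{k\ne h}m_k^2.$$
These converge to $\pi$, $\pi^2$ and $0$, respectively. ■

Our hypotheses and limits are unchanged when $n$ is replaced by $n-2$. It therefore suffices to study the $m_k$.

Call $\mathbf x$ *$g$-deep* if $\min_kD_k\le S_h-g$. For $B\in(0,\infty]$ put $\sigma_B^2=E(\varepsilon^2\mathbf 1\{\varepsilon^2\le B\})$. By symmetry, for every fixed $\mathbf y\in\mathbb R^p$,
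$$E\big(\langle\mathbf x,\mathbf y\rangle^2\mathbf 1\{M\le B\}\big)\le\sigma_B^2\|\mathbf y\|^2.\tag{4.5}$$

**Lemma 3.** *For every $g>0$,*
$$\max_kP(\nu=k,\ \mathbf x\text{ is }g\text{-deep},\ M\le B\mid\mathcal X)\le4\sigma_B^2\Big(\frac{S_h}{g^2}+\frac1g\Big).$$

**Proof of Lemma 3:** The event implies $2\langle\mathbf x,\mathbf X_k\rangle\ge S_k-S_h+g$. By (4.5), its probability is at most $4\sigma_B^2S_k/(S_k-S_h+g)^2$. Now write $S_k=S_h+(S_k-S_h)$. ■

For the rest of this section let $2<\theta<4$. Passing to subsequences, we may assume that $t_n\to t\in[0,\infty]$. By (4.2), for each fixed $\rho>0$,
$$P(\lambda M\le\rho\log p)\to\exp(-t\rho^{-\alpha}).\tag{4.6}$$
Fix $0<\delta<1$ and define
$$G_-=\{\lambda M\le(1-\delta)\log p\},\qquad G_+=\{\lambda M\ge(1+\delta)\log p\}.$$
Put $W_k=2\lambda\langle\mathbf x,\mathbf X_k\rangle$, so that $\lambda(D_k-s)=Z_k-W_k$.

**Lemma 4.** *If $t<\infty$, then for all fixed $K,\eta>0$,*
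$$\mathbf 1_{G_-}\,nP(Z_1-W_1\le K,\ |W_1|>\eta\mid\mathbf x)\xrightarrow{P}0.$$

**Proof of Lemma 4:** For $|w|>\eta$ we have $e^w\le C_\eta(\cosh w-1)$. Put $\psi(x)=E_\lambda\cosh(2\lambda x\varepsilon)-1$. With $\mathbf x$ fixed, (4.3) and symmetry give
$$nP(Z_1-W_1\le K,\ |W_1|>\eta\mid\mathbf x)\le C\sqrt L\,(E_\lambda\cosh W_1-1)\le C\sqrt L\,\big(e^{\sum_j\psi(x_j)}-1\big).\tag{4.7}$$

Split the expectation defining $\psi$ according to whether $\lambda|x\varepsilon|\le1$. On that event use a quadratic bound for $\cosh-1$. On its complement use $e^{-\lambda\varepsilon^2}\cosh(2\lambda x\varepsilon)\le e^{\lambda x^2}$. This gives
$$\psi(x)\le C\lambda^2x^2+Ce^{\lambda x^2}(\lambda|x|)^\theta.$$
On $G_-$ we have $e^{\lambda x_j^2}\le p^{1-\delta}$. Also $E(|\varepsilon|^\theta\mathbf 1\{\lambda\varepsilon^2\le\log p\})\le C\log p$. Consequently,
$$E\Big\{\mathbf 1_{G_-}\sum_j\psi(x_j)\Big\}\le Cp\lambda^2+Cp^{2-\delta}\lambda^{2\alpha}\log p\le CL^{2/\alpha}p^{1-2/\alpha}+CL^2p^{-\delta}\log p.$$
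Since $t<\infty$, we have $L=O\{(\log p)^\alpha\}$. As $\alpha<2$, the last bound is $o(L^{-1/2})$. Markov's inequality and (4.7) finish the proof. ■

**Proof of Theorem 1:** We first show that
$$P(G_-,\ \nu\ne h)\to0.\tag{4.8}$$
If $t=\infty$, then $P(G_-)\to0$ by (4.6). Let $t<\infty$. For fixed $r$ we have $S_{h_r}\le\max_{k\le r}S_k=O_P(p)$, and so
$$E(W_{h_r}^2\mid\mathcal X)=4\lambda^2\sigma_\infty^2S_{h_r}=O_P(p\lambda^2)=o_P(1).\tag{4.9}$$
Take $K$ large and $\eta\le1$ small. By Lemma 1, Lemma 4 and (4.9), the following hold on $G_-$ outside an event of arbitrarily small limiting probability:

- $Z_h\le K-1$, $|W_h|\le\eta$ and $Z_{h_2}-Z_h>2\eta$;
- every $k$ with $Z_k-W_k\le K$ has $|W_k|\le\eta$.

Then $Z_\nu-W_\nu\le Z_h-W_h\le K$. Hence $|W_\nu|\le\eta$ and $Z_\nu\le Z_h+2\eta$, which forces $\nu=h$. This proves (4.8).

Next, with $g=\sqrt p\log p$, we show that
$$P(G_+,\ \mathbf x\text{ is not }g\text{-deep})\to0.\tag{4.10}$$
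If $t=0$, then $P(G_+)\to0$. Let $t>0$, so that $\log p=O(L^{1/\alpha})=o(L)$. Choose $\omega\in(0,1)$ with
$$\delta'=1-\omega^2-\frac{1+2\omega}{1+\delta}>0.$$
With probability tending to one, $p^{1/\alpha}/\log p\le M\le p^{1/\alpha}\log p$. Fix such an $\mathbf x$ in $G_+$, and let $x_j^2=M$. Consider the conditions
$$|X_{kj}-x_j|\le\omega|x_j|,\qquad\sum_{l\ne j}x_lX_{kl}\ge0,\qquad\sum_{l\ne j}X_{kl}^2\le s+\frac{(1+2\omega)\log p}{\lambda}.\tag{4.11}$$

The first has probability at least $cM^{-\alpha}$ and is independent of the other two. The third has probability at least $cp^{1+\omega}/n$ by Lemma 1(b). Given the absolute values of the coordinates, the second has probability at least $1/2$. The number of $k$ satisfying (4.11) is therefore binomial with mean at least $cp^\omega/(\log p)^\alpha\to\infty$.

So such a $k$ exists with probability tending to one, and it satisfies
$$D_k\le s+\frac{(1+2\omega)\log p}{\lambda}-(1-\omega^2)M\le s-\delta'M.$$
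Now $S_h=s+O_P(1/\lambda)$, while $1/\lambda\le M/\log p$ and $g=o(M)$. This proves (4.10).

By (4.10) and Lemma 3 with $B=\infty$, we have $\max_kP(\nu=k,\,G_+\mid\mathcal X)\xrightarrow{P}0$. Together with (4.8), this gives
$$P(G_-)-o_P(1)\le m_h\le1-P(G_+)+o_P(1),$$
$$\max_{k\ne h}m_k\le1-P(G_-)-P(G_+)+o_P(1).$$
Apply (4.6), let $\delta\downarrow0$, and use Lemma 2. ■

## 5 Proof of Theorem 2

For parts (a) and (b), let $a=p^{1/\alpha}$, where now $\alpha<1$. Then $M/a$ converges to a Fréchet law. Also $S_1/a$ converges to a positive stable law, which charges every interval $(0,u)$. Fix $K>1$ and take $B=Ka$, so that $\sigma_B^2\le CB^{1-\alpha}=C_Ka/p$.

**Proof of part (a):** Fix $\mathbf x$ with $a/K\le M\le Ka$. In (4.11), take $\omega=1/2$ and replace the third condition by $\sum_{l\ne j}X_{kl}^2\le a/(4K)$. The three conditions then hold with probability at least $c_K/p$. Since $n/p\to\infty$, some $k$ satisfies them with probability tending to one. For this $k$,
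$$D_k\le\frac a{4K}-\frac{3M}4\le-\frac a{2K},$$
so $\mathbf x$ is $a/(2K)$-deep. As $S_h=O_P(a)$, Lemma 3 gives
$$\max_km_k\le P(M/a\notin[1/K,K])+O_P(1/p)+o_P(1).$$
Let $K\to\infty$ and use Lemma 2. ■

**Proof of part (b):** If $\nu=k\ne h$, then $2\langle\mathbf x,\mathbf X_k-\mathbf X_h\rangle\ge S_k-S_h$. Since $\|\mathbf X_k-\mathbf X_h\|^2\le4S_k$, (4.5) gives
$$1-m_h\le P(M>Ka)+16\sigma_B^2\sum_{k\ne h}\frac{S_k}{(S_k-S_h)^2}.\tag{5.1}$$

By (4.1) and (4.2), $s=O(L/\lambda)$. By Lemma 1(c), there is a deterministic $u\asymp L/\lambda\asymp aL^{1-1/\alpha}$ such that $2S_h\le u$ with probability tending to one. The ratio $S_k/(S_k-S_h)$ is then at most $2$ when $S_k>u$. For the remaining $k\ne h$, it is at most $u/(S_{h_2}-S_h)=O_P(L)$ by Lemma 1(d). Moreover, $P(S_h<1)\le nP(|\varepsilon|<1)^p\to0$. So the sum in (5.1) is at most
$$O_P(1)\sum_{k=1}^n\frac{1+L^2\mathbf 1\{S_k\le u\}}{1+S_k}.\tag{5.2}$$

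The tail assumption gives $Ee^{-wS_1}\le\exp\{-cp\min(w,1)^\alpha\}$. Hence, for each $r>0$,
$$E(1+S_1)^{-r}=\frac1{\Gamma(r)}\int_0^\infty w^{r-1}e^{-w}Ee^{-wS_1}\,dw\le C_ra^{-r}.$$
Use $\mathbf 1\{S_k\le u\}\le(1+u)^r(1+S_k)^{-r}$ with $r(1/\alpha-1)\ge2$. The expectation of the sum in (5.2) is then at most $Cn(a^{-1}+L^2u^ra^{-r-1})\le Cn/a$. Therefore
$$1-m_h\le P(M>Ka)+O_P(n/p).$$
Let $K\to\infty$ and use Lemma 2. ■

**Proof of part (c):** By (4.2) and Lemma 1(c), $S_{h_r}-S_h=o_P(\sqrt p)$ for each fixed $r$. Choose $b>0$ with $P(|\varepsilon|>b)\ge0.9$. By Hoeffding's inequality, with probability at least $1-(n+1)e^{-cp}\to1$, each of $\mathbf x,\mathbf X_1,\dots,\mathbf X_n$ has at least $3p/4$ coordinates exceeding $b$ in absolute value.

On this event, condition on $\mathbf x$ and on all $|X_{kj}|$, which fixes $h_1,\dots,h_r$. The variables $\langle\mathbf x,\mathbf X_k\rangle$ are then independent sums of random signs, each with at least $p/2$ coefficients of size at least $b^2$.

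For independent signs $e_j$ and $|a_j'|\le|a_j|$, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) gives
$$P\Big(\Big|\sum_j a_j'e_j\Big|>y\Big)\le2P\Big(\Big|\sum_j a_je_j\Big|>y\Big).$$
With the central limit theorem, this shows that each $\langle\mathbf x,\mathbf X_k\rangle$ exceeds $K\sqrt p$ with conditional probability at least some $c_K>0$.

Considering $k=h_1,\dots,h_r$, we find that $\mathbf x$ is $K\sqrt p$-deep with probability at least $1-(1-c_K)^r-o(1)$. Since $r$ is arbitrary, this probability tends to one. As $S_h\le S_1=p\{\sigma_\infty^2+o_P(1)\}$, Lemma 3 yields $\max_km_k\le4\sigma_\infty^4/K^2+o_P(1)$. Let $K\to\infty$ and use Lemma 2. ■

## 6 Proof of Corollary 1

Let $F$ be the distribution function of the response, and put $U_i=F(Y_i)$. By the Glivenko–Cantelli theorem, $\max_i|R_i/n-U_i|\xrightarrow{P}0$. Hence
$$\widehat\xi_n=6A_n-2+o_P(1),\qquad A_n=\frac1n\sum_i\min(U_i,U_{N(i)}).$$
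Given $\mathcal X$ and $U_h$, the mean of $A_n$ is $H_n(U_h-U_h^2/2)+(1-H_n)/3+O(1/n)$.

Changing one $U_k$ with $k\ne h$ changes $A_n$ by at most $(1+d_k)/n$. By the Efron–Stein inequality, the conditional variance is at most
$$\sum_{k\ne h}(1+d_k)^2/n^2\le2(H_n'+1/n).$$
This tends to zero in probability in every setting of Theorems 1 and 2. The expansion follows with $V=1-U_h$, and the last assertion follows from Theorem 1. ■

## 7 Proof of Theorem 3

Here $t_n\to0$, so $p/L\to\infty$ and $P(G_-)\to1$. Let $j(k)$ be the position of the largest coordinate of $\mathbf X_k$ in absolute value, and put $j_r=j(h_r)$. By symmetry, $P(j_r=1)=1/p$. The next lemma shows that deleting this one coordinate moves the center of the star.

**Lemma 5.** *Under the conditions of Theorem 3, for each fixed $r$, the graph $N_{j_r}$ is an asymptotic star with center $h_r$.*

**Proof of Lemma 5:** For the additional point $\mathbf x$, put
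$$\Lambda_k^{(j)}=\lambda\Big\{\sum_{l\ne j}(X_{kl}^2-2x_lX_{kl})-s\Big\}.$$
After coordinate $j$ is deleted, the nearest neighbor of $\mathbf x$ minimizes $\Lambda_k^{(j)}$ over $k$.

We first consider $k=h_r$. By (4.2)–(4.4), for each fixed $K$,
$$nP\big(Z_1\le K,\ \lambda X_{1,j(1)}^2\le K\big)\le\sqrt L\,e^K(1-c_K\lambda^\alpha)^p\to0.$$
With Lemma 1(c), this gives $\lambda X_{h_r,j_r}^2\xrightarrow{P}\infty$. The inner product term is $o_P(1)$, as in (4.9). Thus
$$\Lambda_{h_r}^{(j_r)}=Z_{h_r}-\lambda X_{h_r,j_r}^2+o_P(1)\xrightarrow{P}-\infty.\tag{7.1}$$

We next consider the other points. Given $\mathbf x$, the variable $X_{1j}$ is independent of $\Lambda_1^{(j)}$. For large $n$, with probability at least $1/4$ it satisfies $\lambda X_{1j}^2\le1$ and $x_jX_{1j}\ge0$. In that case $Z_1-W_1\le\Lambda_1^{(j)}+1$. Therefore, for fixed $u>0$, Lemma 1(a) and Lemma 4 give
$$\begin{aligned}\max_jnP(\Lambda_1^{(j)}\le-u\mid\mathbf x)&\le4nP(Z_1\le2-u)+4nP(Z_1-W_1\le1,\ |W_1|>1\mid\mathbf x)\\&\le Ce^{-u}+o_P(1).\end{aligned}$$

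For $l\ne k$, the vector $\mathbf X_l$ is independent of $(Z_k,j(k))$. A union bound and Lemma 1(a) now give
$$P\big(Z_k\le K\text{ and }\Lambda_l^{(j(k))}\le-u\text{ for some }k\ne l\mid\mathbf x\big)\le Ce^{K-u}+o_P(1).$$
Choose $K$ large by Lemma 1(c), and then $u$ large. It follows that $\min_{l\ne h_r}\Lambda_l^{(j_r)}$ is bounded below in probability. By (7.1), the minimizer is $h_r$ with probability tending to one.

Apply this conclusion to $\mathbf x=\mathbf X_1$ and the sample $\mathbf X_2,\dots,\mathbf X_n$. Since $P(1\in\{h_1,\dots,h_r\})=r/n$, we obtain $P(N_{j_r}(1)=h_r)\to1$. By exchangeability, this probability is the expected fraction of points attached to $h_r$. ■

**Proof of Theorem 3:** Let $h_1',h_2',\dots$ order the points by their norms in coordinates $2,\dots,p$. By Theorem 1, $N$ and $N_1$ are asymptotic stars with centers $h_1$ and $h_1'$.

The indices $h_l'$ are independent of the first coordinates and of the responses. Hence the variables $V_l=1-F(Y_{h_l'})$, $l\le r$, are i.i.d. uniform, and $X_{h_l',1}^2=O_P(1)$.

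By Lemma 1(d) in dimension $p-1$, the gaps between the $r+1$ smallest squared norms in coordinates $2,\dots,p$ tend to infinity in probability. Restoring coordinate $1$ adds $O_P(1)$ to the first $r$ of them and decreases none of the others. So, with probability tending to one, $h_l=h_l'$ for all $l\le r$.

If $\widetilde N$ is an asymptotic star with center $h_l$, then
$$\frac1{n^2}\sum_i\min(R_i,R_{\widetilde N(i)})=\frac1{n^2}\sum_{i=1}^n\min(i,R_{h_l})+o_P(1)=\frac{1-V_l^2}2+o_P(1).$$
Also $n^{-2}\sum_iR_i\to1/2$. Applying this to $N$, to $N_1$ and, by Lemma 5, to $N_{j_l}$, we obtain
$$\widehat Q_1=\frac{o_P(1)}{V_1^2+o_P(1)},\qquad\widehat Q_{j_l}=\frac{V_l^2-V_1^2+o_P(1)}{V_l^2+o_P(1)}\quad(2\le l\le r).$$
This proves (a).

For an asymptotic star, $\widehat o/n\xrightarrow{P}1$, while $0\le\widehat q\le1$ always. Thus $\widehat\sigma_j^2/n\xrightarrow{P}8/5$ for $j\in\{1,j_2,\dots,j_r\}$, and $w_{j_l}/w_1\xrightarrow{P}1$ under each normalization. By (a), the probability in (b) has lower limit at least
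$$P\Big(\max_{2\le l\le r}V_l>V_1\Big)=1-\frac1r.$$
Since $r$ is arbitrary, (b) follows. ■

## 8 Discussion

Theorem 3 is a lower bound for the nearest neighbor edge test with full conditioning sets. It is not a minimax bound, since model (3.1) is easy for other methods. A polynomial guarantee covering this model requires a change to the test, for example to its metric or its conditioning sets.

The threshold $\log n\asymp(\log p)^{\theta/2}$ is exact for the collapse of the graph and for consistency of $\widehat\xi_n$ under independence. We do not claim that TopHeat succeeds above it. Asymmetric errors and the boundary indices $\theta=2$ and $\theta=4$ are not treated here.
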